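# Nearly Constant Frames for Near-Optimal End-to-End Bandwidth in Planar STDMA Networks with Rerouting

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how many time slots a static spatial-reuse TDMA schedule needs in order to deliver nearly optimal end-to-end rates. Carathéodory's theorem gives one slot per link, plus one, with slots of unequal length. We show that a nearly constant number of equal slots is enough. The setting is the SINR model with power control, for $N$ nodes placed arbitrarily in the plane, with path loss exponent above two, a common noise level and power limit, and SINR targets in a fixed compact range above one. Every achievable vector of end-to-end rates is supported, up to a factor $1-\varepsilon$, by a frame of $\mathrm{poly}(\varepsilon^{-1}\log^* N)$ slots, provided that traffic may be rerouted over several paths and the targets may be lowered by a factor $1-\varepsilon$. The bound does not depend on the node density, the spread of the distances or the traffic. In the worst case $\Omega(\log^* N)$ slots are necessary, and $\Omega(N)$ are necessary if either proviso is removed.

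**Keywords:** Multi-hop wireless networks, STDMA, frame length, power control, capacity region, proportional fairness.

## 1. INTRODUCTION

A statically scheduled wireless network repeats a frame of time slots, each assigned to a group of links that can transmit together. Every slot must be negotiated and stored, and a link may wait a whole frame for its turn. Static scheduling is therefore attractive only if good frames can be short.

Optimization methods for such networks do not promise this. The column generation method of Johansson and Xiao [10] finds an optimal schedule, which can be reduced to $L+1$ slots of unequal length for $L$ links. Here $L$ may be of order $N^2$. Soldati, Johansson and Johansson [13], whose work is our starting point, use equal slots and converge to the proportionally fair optimum by letting the frame grow without bound. They point out that practice calls for frames of limited length, and they study such frames by simulation. Chaporkar and Proutiere [3] also recover the full rate region in the limit of long frames. Approximation algorithms for multi-hop capacity, such as [4, 7], aim at running time and approximation ratio, and use fractional schedules.

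Very short frames are known for a much weaker goal, namely connecting the nodes. Moscibroda and Wattenhofer [12] showed that $O(\log^4 N)$ slots suffice under power control, and Halldórsson and Mitra [5] reduced this to $O(\log N)$. Halldórsson and Tonoyan [8] obtained $O(\log^*\Delta)$, where $\Delta$ is the ratio of the largest to the smallest distance. These frames schedule a spanning tree, which can carry far less traffic than the network can.

This paper shows that, in the worst case, near-optimality needs only polynomially more slots than connectivity. In the planar model of Section 2, with rerouting and a small SINR slack, any schedule can be compressed to $\mathrm{poly}(\varepsilon^{-1}\log^*N)$ slots while every source-destination pair keeps a fraction $1-\varepsilon$ of its rate. We know of no earlier bound sublinear in $N$ for this guarantee and arbitrary placements.

The proof rests on two ideas. First, we cut long links at relay nodes, so that a slot falls apart into blocks of bounded complexity. Blocks taken from *different* slots can then transmit together. Second, we sample a few slots independently in each block and move the traffic onto the sampled links.

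Several tools come from earlier work. Our gluing lemma extends Kesselheim's sufficient condition for power control [11] from single links to clusters, with a loss of only $1-O(\varepsilon)$ in SINR. The logarithmic exclusion zones, and the $\log^*$ count that goes with them, are due to Halldórsson and Tonoyan [6]. Our lower bound develops their construction for minimum spanning trees [8]. Shifted grids [2, 9] and sparsification by sampling [1] are standard.

Section 2 gives the model, Section 3 states the main theorem and Section 4 outlines the construction. Section 5 gives the lower bounds and Section 6 concludes. The main proofs are in the Appendix.

## 2. NETWORK MODEL

We use the model of [13] with identical noise levels and gain constants, and we allow several transmission rates.

### 2.1 Communications model

The nodes are $N\ge 2$ distinct points in the plane. The gain between $x$ and $y$ is $|x-y|^{-\alpha}$, with $\alpha>2$. The noise power is $\sigma>0$ and the power limit is $P_{\max}$. We define $R$ by $P_{\max}=\sigma R^\alpha$.

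A link $i$ has a sender $s_i$, a receiver $r_i$, a length $l_i=|s_i-r_i|$ and an SINR target $\gamma_i$. Targets come from a given set with minimum $\gamma_->1$ and maximum $\gamma_+<\infty$. The single-rate model has $\gamma_-=\gamma_+$. An active link has rate $\log(1+\gamma_i)$. A group of node-disjoint links is *feasible* if some powers in $(0,P_{\max}]$ meet all of its targets.

Let $\kappa_i=\gamma_i/(1+\gamma_i)$. We call a group $S$ *$z$-feasible* if there are powers in $(0,P_{\max}]$ with

$$P_i\,l_i^{-\alpha}\ \ge\ z\kappa_i\Big(\sigma+\sum_{j\in S}P_j\,|s_j-r_i|^{-\alpha}\Big),\qquad i\in S. \tag{1}$$

The sum includes $j=i$, so $z=1$ gives the usual SINR constraint. For $z\le1$, inequality (1) gives an SINR of at least $\big(1-(1+\gamma_+)(1-z)\big)\gamma_i$.

### 2.2 Schedules and network flows

A *schedule* is a probability distribution on finitely many feasible groups. It gives each link an average rate $c_i$. It *supports* a vector $\nu=(\nu_p)$ of end-to-end rates if $\nu$ can be routed within these link rates, where each pair $p$ may use several paths. The *capacity region* consists of all supported vectors.

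A *frame* of length $M$ is a sequence of $M$ groups in slots of equal duration. It has *slack* $\varepsilon$ if a link may operate at a reduced target $\gamma_i'\ge(1-\varepsilon)\gamma_i$, with the reduced rate $\log(1+\gamma_i')$. The power limit is never relaxed.

## 3. SCHEDULES OF LIMITED FRAME LENGTH

**THEOREM 3.1.** *Fix $\alpha>2$ and $1<\gamma_-\le\gamma_+<\infty$. For every network as in Section 2, every $\nu$ in its capacity region and every $\varepsilon\in(0,1)$, some frame with slack $\varepsilon$ and length*

$$M=O\big((\varepsilon^{-2}\log^*N)^{22}\big)$$

*supports $(1-\varepsilon)\nu$ under multi-path routing. The implied constant depends only on $\alpha$, $\gamma_-$ and $\gamma_+$.*

PROOF. See Appendix. □

The guarantee holds for each pair separately, so it applies to any fairness objective. For example, let $\nu$ be the proportionally fair optimum of [13], for any routing matrix. After rerouting, the frame loses at most $\log\frac1{1-\varepsilon}$ in the logarithmic utility of each pair. Moreover, no node communicates with more than $M$ neighbors, however dense the network is.

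## 4. DECOMPOSITION ACROSS LENGTH SCALES

Drawing $M$ random slots from a given schedule fails for two reasons. In a dense network most links are never drawn. In a large network the sample is poor in some region.

We meet the first difficulty with a *backbone*: a short frame that can carry any traffic that is light at every location and length scale. It takes traffic from missing links to similar links that were drawn.

For the second difficulty we sample different regions independently. Here the obstacle is that a long link interacts with short links near its ends, at arbitrarily many scales. We therefore measure scale by a *depth* that counts only those scales at which nodes are present, and divide the depth axis into bands. Each link is replaced by a relay path with at most one *piece* per band at each end. The pieces of one band in one grid cell form a *block*. Traffic near the boundaries of bands or cells is handed to the backbone. We move these boundaries from *phase* to *phase*, so that this traffic is light on average.

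**Algorithm 1** Frame compression

1. Build the backbone (Appendix A.3).
2. For each phase, cut the links of the given schedule into pieces and sort the pieces into blocks (Appendix A.4).
3. In each block, draw $M_0$ groups from the schedule. Redraw until the sample is accurate in that block (Appendix A.6).
4. Form slot $t$ of the phase from draw $t$ of every block, and recompute the powers (Appendix A.5).
5. Concatenate the phases, and append enough backbone frames to carry the remaining traffic.

## 5. EXAMPLES

The dependence on $N$ cannot be removed.

**THEOREM 5.1.** *Fix $\alpha>2$ and $\gamma_0>1$. For every $M\ge1$ there is a network on a line, with $\log^*N=O(M)$ and all pairs within range, in which every frame of length $M$ with targets at least $\gamma_0$ gives some pair rate zero.*

PROOF. See Appendix. □

Plain TDMA gives all pairs a positive rate in this network. For fixed small $\varepsilon$, the worst-case frame length is thus $(\log^*N)^{\Theta(1)}$. Three further examples explain the hypotheses of Theorem 3.1.

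*Rerouting.* If one node must reach all others directly, then $N-1$ slots are needed.

*Slack.* Take $N/2$ pairs that are out of range of each other, each at the largest distance at which $\gamma_-$ can be met. Without slack these links tolerate no interference, so $N/2$ slots are needed.

*Path loss.* Summing (1) shows that a $z$-feasible group in a region of diameter $d$ has $\sum_i z\kappa_il_i^\alpha\le d^\alpha$. On a square grid, a slot therefore holds $O(N^{\alpha/2})$ links. If $\alpha<2$, even connectivity needs $\Omega(N^{1-\alpha/2})$ slots.

## 6. CONCLUSIONS

With rerouting and a small SINR slack, the frame length needed for near-optimal rates in the planar model is almost independent of the network. The result is asymptotic, and we have not optimized the exponent 22. The construction is centralized, and it compresses a given schedule without finding an optimal one. It remains open whether $O(\log^*N)$ slots suffice for fixed $\varepsilon$, and whether one path per pair is enough.

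## APPENDIX

Constants depend only on $\alpha$, $\gamma_-$ and $\gamma_+$. We write $\Lambda=\log^*N$ and scale rates to be at most 1. We may assume that $\varepsilon$ is below a small constant, so that $(1-\varepsilon)^3$-feasible groups have all SINRs above a constant $\gamma_0>1$. The *ends* of a link are its sender and receiver. Distances $d(\cdot,\cdot)$ to a group are measured to its ends.

### A.1 Packing

A *segment* is an ordered pair of nodes. A weighted family of segments has *density* at most $\lambda$ if, for every disc of radius $\rho$, the segments of length at least $\rho$ with an end in the disc weigh at most $\lambda$. By covering, those with an end in a disc of radius $K\rho$, $K\ge1$, then weigh $O(K^2\lambda)$.

**LEMMA A.1.** *There is $c=c(\alpha,\gamma_0)\in(0,1]$ such that if links $i$ and $j$ simultaneously have SINR at least $\gamma_0>1$, then each end of $i$ is at distance at least $c\min(l_i,l_j)$ from each end of $j$.*

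PROOF. Multiplying the two SINR constraints gives $|s_i-r_j|\,|s_j-r_i|\ge\gamma_0^{2/\alpha}l_il_j$. If two ends are within $c\min(l_i,l_j)$, the triangle inequality bounds this product by $(1+c)^2l_il_j$. Choose $c$ with $(1+c)^2<\gamma_0^{2/\alpha}$. □

Thus (1) implies node-disjointness for the values of $z$ that we use. Also, the links of any schedule, with weights $c_i$, have density $O(1)$.

For $t\ge1$, let $F(t)=\min\{N,(1+\log_2t)^{2/(\alpha-2)}\}$.

**LEMMA A.2.** *Let $K\ge1$ and let $y$ be a point.*

*(a) Let $w>0$. In a family of segments with unit weights and density $O(1)$, only $O(K^2\Lambda)$ segments have length $\ell\ge w$ and an end within $KwF(\ell/w)$ of $y$.*

*(b) Consider at most $N$ sets $X$ with assigned sizes $w_X\le\ell$. Suppose that, for every $w$, a disc of radius $w$ meets $O(1)$ sets with size in $(w/2,w]$. If $d(y,X)\ge Kw_XF(\ell/w_X)$ for all $X$, then $\sum_X(w_X/d(y,X))^\alpha=O(K^{2-\alpha})$.*

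PROOF. (a) Let $t_0$ be a large constant and $\log_2t_{j+1}=t_j^{(\alpha-2)/2}-1$, so that $F(t_{j+1})\le t_j$. The segments with $\ell/w\in[t_j,t_{j+1})$ have length at least $wt_j$ and an end within $Kwt_j$ of $y$. There are $O(K^2)$ of them. The same count covers $\ell/w<t_0$. It covers all $\ell/w\ge t_j$ once $t_j\ge N$, which happens after $O(\Lambda)$ steps.

(b) The sets with $F(\ell/w_X)=N$ contribute at most $N(KN)^{-\alpha}$. By summing over annuli, the sets of size about $w$ at distance at least $t$ contribute $O((w/t)^{\alpha-2})$ when $t\ge w/2$. So the remaining sets of size about $2^{-j}\ell$ contribute $O(K^{2-\alpha}(1+j)^{-2})$. Sum over $j$. □

### A.2 Gluing groups

For a $z$-feasible group $S$, put $v_i=(1-\varepsilon)z\kappa_il_i^\alpha$ and $H_{ij}=v_i|s_j-r_i|^{-\alpha}$. By (1), $HP+\sigma v\le(1-\varepsilon)P$. Hence $H$ and its principal submatrices have spectral radius at most $1-\varepsilon$. For external interference $f\ge0$, let $W[f]$ solve

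$$W_i=v_i\Big(f(r_i)+\sum_{j\in S}W_j|s_j-r_i|^{-\alpha}\Big).$$

This solution is linear and monotone in $f$, and $W_i[\sigma]\le(1-\varepsilon)P_{\max}$. The *response* of $S$ is

$$\pi(S)=\sum_iW_i[1]=\sum_{n\ge0}\mathbf 1^TH^nv .$$

**LEMMA A.3.** *Let $0<\eta<1$. Suppose that $S$ lies in a square of side $w$ and that its links have length at most $w/g$. If $\ln g\ge C\varepsilon^{-1}\ln\frac1{\varepsilon\eta}$ for a suitable constant $C$, then $\pi(S)\le\eta w^\alpha$.*

PROOF. Let $q_n=\mathbf 1^TH^nv$. If the ends of $S$ have diameter at most $d$, then $H\ge d^{-\alpha}v\mathbf 1^T$ entrywise. So $H^{n+1}\ge d^{-\alpha}H^nv\mathbf 1^T$, and comparing spectral radii gives

$$q_n\le(1-\varepsilon)^{n+1}d^\alpha. \tag{2}$$

This holds for every subgroup as well.

For a second bound, write $q_n$ as the sum over sequences $i_0,\dots,i_n$ of $\prod_tv_{i_t}\prod_{t\ge1}|s_{i_{t-1}}-r_{i_t}|^{-\alpha}$. Put $a=w/g$ and tile the plane with squares of side $a$. Break each sequence into runs at the steps with $|s_{i_{t-1}}-r_{i_t}|>a$.

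A run of $m$ links whose first receiver is in a given tile stays in a fixed disc of diameter $4ma$. By (2), such runs have total weight at most $(4ma)^\alpha$. For any point $s$, the sum over tiles $Q$ of $\max(a,d(s,Q))^{-\alpha}$ is $O(a^{-\alpha})$. So each run after the first, together with the step into it, contributes a factor $O(m^\alpha)$.

The first run has $O(g^2)$ possible tiles, and there are $2^n$ ways to place the breaks. Therefore $q_n\le C_1^{n+1}g^{2-\alpha}w^\alpha$ for a constant $C_1$. Use this for $n<n_0$ and (2) for $n\ge n_0$, where $n_0=\Theta(\varepsilon^{-1}\ln\frac1{\varepsilon\eta})$. □

**LEMMA A.4.** *Let $A\ge1$, $\eta=\varepsilon/(8\cdot4^\alpha A^2)$ and $\bar w\ge R$. Let $S_1,\dots,S_n$ be $z$-feasible groups lying in squares of sides $w_1\le\dots\le w_n\le\bar w$. Assume:*

- *(G1) $\pi(S_a)\le\eta w_a^\alpha$ if $w_a=\bar w$, and $\pi(S_a)\le\eta(R/\bar w)^\alpha w_a^\alpha$ otherwise.*
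- *(G2) $\sum_{a<b}(w_a/d(e,S_a))^\alpha\le A$ for every $b$ and every end $e$ of $S_b$.*
- *(G3) $\sum_{b>a}(w_a/d(S_a,S_b))^\alpha\le A$ for every $a$.*

*Then the union of the groups is $(1-\varepsilon)^2z$-feasible.*

PROOF. For an end $e$ of a group later than $S_a$, put $\theta_a(e)=4^\alpha A\eta\,(w_a/d(e,S_a))^\alpha$. For an end of $S_a$ or a later group, put $\mu_a(e)=\prod_{a'<a}(1+\theta_{a'}(e))$. By (G2), $\mu_a(e)\le\exp(\varepsilon/8)$.

By downward induction on $a$, we choose powers such that every link $i$ in $U_a=S_a\cup\dots\cup S_n$ satisfies

$$P_i\ge(1-\varepsilon)v_i\,\mu_a(r_i)\Big(\sigma+\sum_{j\in U_a}\mu_a(s_j)P_j|s_j-r_i|^{-\alpha}\Big). \tag{3}$$

The case $a=1$ is the required inequality.

Given the powers on $U_{a+1}$, let $f(y)=\sigma+\sum_{j\in U_{a+1}}\mu_a(s_j)P_j|s_j-y|^{-\alpha}$. On $S_a$, set $P_i=W_i[f]/\mu_a(s_i)$. Then (3) holds on $S_a$, because $(1-\varepsilon)\mu_a(r_i)\mu_a(s_i)\le1$.

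Now let $r$ be a receiver in $U_{a+1}$. The terms of $S_a$ add to the bracket in (3) at most

$$\eta w_a^\alpha\,d(r,S_a)^{-\alpha}\Big(\sigma+\sum_{j\in U_{a+1}}\mu_a(s_j)P_j\,d(s_j,S_a)^{-\alpha}\Big).$$

By (G2) and the triangle inequality, $|s_j-r|\le4A^{1/\alpha}\max(d(s_j,S_a),d(r,S_a))$. Hence

$$\eta w_a^\alpha\,d(r,S_a)^{-\alpha}d(s_j,S_a)^{-\alpha}\le\big(\theta_a(s_j)+\theta_a(r)\big)\,|s_j-r|^{-\alpha}.$$

The added noise term is at most $\theta_a(r)\sigma$. So the right side of (3) at stage $a$ is at most its value at stage $a+1$, and the induction is complete.

It remains to check the power limit. We show by downward induction that each group has total power at most $2\eta\bar w^\alpha\sigma$. If this holds after $S_a$, then (G3) gives

$$f\le\sigma\big(1+4\eta A(\bar w/w_a)^\alpha\big)$$

at the receivers of $S_a$. Multiplying by $\eta w_a^\alpha$ gives the claim for $S_a$.

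If $w_a<\bar w$, then (G1) gains a factor $(R/\bar w)^\alpha$, so the total power is at most $2\eta P_{\max}$. If $w_a=\bar w$, then $f\le(1+\varepsilon)\sigma$, so $P_i\le(1+\varepsilon)W_i[\sigma]\le P_{\max}$. □

### A.3 The backbone

A segment is *admissible* if, as a link with target $\gamma_-$, it is $(1-\varepsilon)$-feasible on its own. This is an upper bound on its length, and it implies length at most $R$. Let $\rho_0$ be a sufficiently small constant multiple of $R$.

**LEMMA A.5.** *There is a frame of $O(\Lambda+1/\varepsilon)$ groups, each $(1-\varepsilon)^2$-feasible, containing a set of "tree links", such that:*

- *(B1) The tree links, with unit weights, have density $O(1)$.*
- *(B2) If nodes $x,y$ are at distance $d\le\rho_0/6$, then some tree link has length $\Theta(d)$ and lies within $O(d)$ of $x$.*
- *(B3) Any family of admissible segments of density $\lambda$ can be routed over the links of the frame with load $O(\lambda)$ on each link.*

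PROOF. *Trees.* Take three grids of side $\rho_0$, shifted by $(j/3)(\rho_0,\rho_0)$ for $j=0,1,2$. Halve each square recursively, alternating between vertical and horizontal cuts. The rectangles with nodes in both halves are the internal vertices of a binary tree whose leaves are the nodes of the square.

Host each internal vertex at the leftmost leaf of its right subtree. A tree edge with distinct hosts gives two tree links, one in each direction. The nodes in any rectangle are the leaves of a subtree, and they host at most one vertex outside that subtree. So at most four edges leave the rectangle. A disc of radius $\rho$ is covered by $O(1)$ rectangles of diameter below $\rho$, for every $\rho$ up to the largest link length. This gives (B1).

At each dyadic side $w$, the lines of the three grids are spaced $w/3$ apart. So two nodes at distance $d\le\rho_0/6$ share a square of side at most $6d$ in one of the grids. Route between them in that tree. Along each branch of this path, the edges lie in rectangles of geometrically decreasing size. Their lengths add up to at least $d$, so one has length $\Theta(d)$. This is (B2).

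The path uses an edge from a rectangle $Q$ to its child only if $x$ or $y$ lies in $Q$ and $d=\Omega(\operatorname{diam}Q)$. This gives (B3) for segments of length at most $\rho_0/6$.

*Bridges.* For each ordered pair of squares of side $\rho_0$ in the first grid that is joined by an admissible segment, choose one such segment as a bridge. Route the longer segments through the first tree and, if needed, a bridge. Each square is the source or destination of $O(\lambda)$ such traffic. This completes (B3).

*Scheduling.* A disc of radius $R$ contains $O(1)$ ends of bridges. With $O(\varepsilon^{-2/\alpha})$ colors, bridges of equal color can be kept $C\varepsilon^{-1/\alpha}R$ apart. At full power they then receive interference at most $\varepsilon\sigma$, so each color is $(1-\varepsilon)^2$-feasible.

Say that tree links $i,j$ with $l_i\ge l_j$ conflict if they have ends within $Kl_jF(l_i/l_j)$, for a constant $K$. By Lemma A.2(a), greedy coloring from longest to shortest uses $O(\Lambda)$ colors.

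Fix a constant $z>1$ with $z\gamma_-/(1+\gamma_-)<1$, and define $\varepsilon_1$ by $(1-\varepsilon_1)^2z=1$. Apply Lemma A.4 to the single links of one color, with $\varepsilon_1$ in place of $\varepsilon$, $A=1$, $\bar w=R$ and sides $gl_j$. A single link has response $O(l_j^\alpha)$, so a large constant $g$ gives (G1). A large constant $K$ then gives (G2), by Lemma A.2(b), and (G3), by packing. Finally, choose $\rho_0$ so small that every tree link is $z$-feasible and has $gl_j<R$. Each color is then feasible. □

### A.4 Cutting links into pieces

Let $k$ be the least odd integer above $C\varepsilon^{-2}\Lambda$, for a large constant $C$. Put

$$G=k^2,\qquad T=k^3,\qquad \bar w=\mathrm e^kR .$$

**Depth.** For any point $x$, define

$$b(x,t)=\max_{\text{nodes }y}\ \min\Big(\frac{|x-y|}t,\frac t{|x-y|}\Big),\qquad D(x,\rho)=\int_{\min(\rho,R)}^Rb(x,t)\,\frac{dt}t .$$

The function $D(x,\cdot)$ is continuous, nonincreasing and finite at $0$. We use four properties.

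- (D1) $D(x,\rho)-D(x,\rho')\le\ln(\rho'/\rho)$ for $\rho\le\rho'$, since $b\le1$. Thus a depth difference of $a$ forces a ratio of at least $\mathrm e^a$ between the radii.
- (D2) $|D(x,\rho)-D(x',\rho)|\le|x-x'|/\rho$, since $b(\cdot,t)$ is $1/t$-Lipschitz.
- (D3) If $h>0$ and $D(x,0)>h+2$, then some node is at a distance $d>0$ from $x$ with $h\le D(x,d)\le h+3$. Indeed, if no node has distance in $(\rho,\rho')$, then $b\le\rho/t+t/\rho'$ there, so $D$ changes by at most 2.
- (D4) For $\rho\le\rho'\le R$, the distances from $x$ to nodes that lie in $[\rho,\rho']$ meet $O(1+D(x,\rho)-D(x,\rho'))$ dyadic intervals. Indeed, a node at distance $d$ gives $b\ge1/2$ on $[d/2,2d]$.

**Cells.** For $\omega\in\{0,\dots,k-1\}$, take the nested grids of sides $\bar w2^{-j}$, $j\ge0$, shifted by $(\omega/k)(\bar w,\bar w)$. Cells of side $\bar w$ are *top cells*.

For $h\ge T$, a cell of side $w$ *qualifies* if it contains a node $x$ that has $D(x,w)\ge h$ and has another node at distance in $(w/2,w]$. The maximal qualifying cells are the *$h$-cells*. Every node with $D(x,0)>h+3$ lies in an $h$-cell, by (D1) and (D3) applied to $h+1$. Every node $x$ in an $h$-cell of side $w$ satisfies

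$$h-2\le D(x,w)\le h+4. \tag{4}$$

The lower bound follows from (D2). If the upper bound failed, (D3) applied to $h+1$ would give a larger qualifying cell.

A node is *padded* in a cell of side $w$ if it is at least $w/(2k)$ from the boundary. For fixed $x$ and $h$, only $O(1)$ shifts leave $x$ unpadded in its $h$-cell. To see this, note that $x$ has a node at distance in $[w/4,3w]$. By (4) and (D4), the side $w$ takes $O(1)$ values over all shifts. Since $k$ is odd, the grid lines of side $w$ from all shifts are spaced $w/k$ apart, so each value of $w$ excludes at most two shifts. The same holds for top cells.

**Relays.** Let $x$ be a node, $h\ge G$ and $D(x,0)>h+2$. Fix a node given by (D3), and a tree link given by (B2) for this pair. The *relay* $\mathrm{rel}(x,h)$ is the end of this link farther from $x$. Its *radius* $\ell$ is the length of the link. By (D1) and (D2),

$$|\mathrm{rel}(x,h)-x|=\Theta(\ell),\qquad D(x',\ell)=h+O(1)\ \text{ whenever }|x'-x|=O(\ell). \tag{5}$$

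**Phases.** A *phase* is a triple $(\omega,o,u)$ with $o\in\{0,\dots,T-1\}$ and $u\in\{1,\dots,G\}$. There are $k^6$ phases. The *cuts* are $h_m=o+mT$ for $m\ge1$. *Band* $m$ is the range of depths between $h_m$ and $h_{m+1}$, and band 0 consists of the depths less than $h_1$.

A link $i$ of the given schedule is *regular* if $D(s_i,l_i)$ is at least $6G$ from every cut. Let a regular link lie in band $n$. For each of its ends $e$, we build a list of *waypoints*. For $m=n+1,n+2,\dots$:

- if $D(e,0)>h_m-3$, append the *upper relay* $\mathrm{rel}(e,h_m-G-u)$;
- if $D(e,0)>h_m+4G+3$, then also append the *lower relay* $\mathrm{rel}(e,h_m+G+u)$.

Finally append $e$ itself, with radius 0. The first radius is $O(\mathrm e^{-4G})l_i$, and each later radius is $O(\mathrm e^{-2G})$ times the preceding one.

Replace the link by the path that runs backwards through the list of $s_i$ and then forwards through the list of $r_i$. The segment joining the two lists is the *central piece*. It has band $n$ and *anchor* $s_i$. The segment between a lower relay for $h_m$ and the next waypoint in the list of $e$ is a *side piece*. It has band $m$ and anchor $e$. Pieces inherit the target of the link. All segments of the path are admissible. Every end $x$ of a piece of band $m$, with radius $\ell$, satisfies

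$$D(x,\ell)\le h_{m+1}-3. \tag{6}$$

The *block* of a piece of band $m\ge1$ is the $h_m$-cell containing its anchor. Its *subcell* is the $(h_m+4G)$-cell containing its anchor. In band 0, both are the top cell containing the anchor.

A tree link is *live* if it supplies some relay $\mathrm{rel}(x,h_m\pm(G+u))$. By (5), a tree link is live for $O(1)$ values of $u$ when $o$ is fixed, and for $O(1)$ values of $o$ when $u$ is fixed. A cell of side $w$ is *jammed* if some live link of length $\ell\ge w$ has an end within $wF(\ell/w)$ of it.

A piece is *kept* if its anchor is padded in its block and in its subcell, and neither cell is jammed. All other path segments, and all irregular links, are *leftovers*.

**LEMMA A.6.** *Give each leftover of link $i$ in each phase the weight $c_i/k^6$. The resulting family has density $O(1/k)$.*

PROOF. Fix a disc of radius $\rho$. Consider a leftover of length at least $\rho$ with an end $x$ in the disc, where $x$ is a waypoint of the end $e$ of link $i$. For an irregular link, take $x=e$. By (5), we can choose a constant $\delta\in(0,1)$ so that waypoints of radius below $\delta\rho$ are within $\rho/4$ of their end.

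Suppose first that $x$ has radius $\ell\ge\delta\rho$. By (B1), there are $O(1)$ choices for its tree link. Each is live in a fraction $O(1/T)$ of the phases. It serves only links of length at least $\ell$ with an end within $O(\ell)$, and these have total weight $O(1)$. So this case contributes $O(1/T)$.

Otherwise $e$ is within $2\rho$ of the center, and $l_i\ge\rho/2$. Such pairs $(i,e)$ have total weight $O(1)$. Fix one. For all but a fraction $O(G/T)$ of the offsets $o$, link $i$ is regular and $D(e,\rho)$ lies in some band $m$, at least $7G$ from every cut. Fix such an offset.

Since $D(s_i,l_i)\le D(e,\rho)+2$, the band of $i$ is at most $m$. By (5) and (D1), the waypoints of $e$ with radius below $\delta\rho$ are exactly $e$ and its relays for the cuts from $h_{m+1}$ on. The segments between these are shorter than $\rho$. So the segment in question is the piece of band $m$ ending at the first of them, and its anchor is determined by $o$.

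The anchor is unpadded for a fraction $O(1/k)$ of the shifts. Given $o$ and $\omega$, the block and subcell are fixed. By Lemma A.2(a), only $O(\Lambda)$ tree links can jam them, so they are jammed for a fraction $O(\Lambda/G)$ of the values of $u$. The total is $O(G/T+1/k+\Lambda/G)=O(1/k)$. □

### A.5 Blocks can be scheduled independently

**LEMMA A.7.** *Fix a phase. For each block $B$, choose any group $S_B$ of the schedule, and take the kept pieces of its links that have block $B$. The union of these pieces over all blocks is $(1-\varepsilon)^3$-feasible.*

PROOF. Let $B$ be a block of band $m$ and side $w_B$. If link $i$ has a side piece in $B$, then (4) and (D1) give $w_B=O(\mathrm e^{-6G})l_i$. By Lemma A.1, $S_B$ therefore gives at most one side piece in $B$.

The chosen pieces with a common subcell $Q$ form a *cluster*. Its *box* is $B$ if it contains the side piece, and $Q$ otherwise. Its *size* is the side of its box. We apply Lemma A.4 to the clusters, ordered by size.

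For $m\ge1$, the central pieces have length $O(\mathrm e^{-2G})w_Q$, where $w_Q$ is the side of $Q$. The inner end of a side piece is within $O(\mathrm e^{-2G})w_Q$ of its anchor. Its lower relay is at a distance $\rho$ from the anchor, where

$$w_Q=O(\mathrm e^{-2G})\rho,\qquad\rho=O(\mathrm e^{-G})w_B .$$

For $m=0$, all lengths are at most $R=\mathrm e^{-k}\bar w$. By padding, the ends of a cluster of size $w$ lie in its box, at least $w/(4k)$ from the boundary. All ends other than a lower relay lie in $Q$.

*Step 1: each cluster is $(1-\varepsilon)$-feasible.* Start from the links of $S_B$ that give rise to the cluster, with their original powers. Any two of their ends $e,e'$ satisfy

$$D(e,|e-e'|)\le h_{m+1}-6G+O(1),$$

by Lemma A.1, regularity, (D1) and (D2). So moving $e$ to its upper relay for $h_{m+1}$ displaces it by $O(\mathrm e^{-4G})|e-e'|$. Make these moves for the ends in $Q$ that have such a relay. All distances change by factors $1\pm O(\mathrm e^{-4G})$.

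If link $i$ gives a side piece, we must also replace its far end by the lower relay. Up to factors $1\pm O(\mathrm e^{-2G})$, the far end is at distance $l_i$ from all of $Q$, and the relay is at distance $\rho\le l_i$ from all of $Q$.

If the far end is the receiver, keep the powers. Signal and interference then grow by the same factor. If it is the sender, multiply its power by $(\rho/l_i)^\alpha$. Its received power in $Q$ is then preserved. In both cases (1) holds with $z=1-O(\mathrm e^{-2G})\ge1-\varepsilon$.

*Step 2: no end of a cluster lies in the box of an earlier cluster.* Suppose that an end $x$, of band $m$ and radius $\ell$, lies in such a box $Q'$ of side $w'$. By (4), the blocks and subcells of bands $1,2,\dots$ that contain $x$ are strictly nested in order of depth. So $Q'$ is either a subcell of the same block, or an $h$-cell with $h\ge h_{m+1}$.

In the first case $x$ must be a lower relay, since the other ends lie in their own subcell. In either case, (4), (5) and (6) give $D(x,w')>D(x,\ell)$, so $w'<\ell$. Then $x$ is an end of a live link that jams $Q'$, a contradiction.

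It follows that an end $x$ is at distance at least $w_a/(4k)$ from every earlier cluster $S_a$ of size $w_a$. In particular there are at most $N$ clusters.

*Step 3: condition (G3).* From each cluster after $S_a$, pick the end nearest to $S_a$. These points are at least $w_a/(4k)$ from each other and from $S_a$. By packing, the sum in (G3) is $O(k^{\alpha+2})$.

*Step 4: condition (G2).* Let $x$ be an end of radius $\ell$ in a cluster of size $w$. Earlier clusters closer than $\ell/(4k)$ have size below $\ell$, and their boxes are not jammed. They contribute $O(1)$ by Lemma A.2(b).

Earlier clusters at distance in $[t,2t)$ have dyadic sizes $w'\le8kt$, and there are $O(1+(t/w')^2)$ of each size. They contribute $O(k^\alpha)$. By (4), (6) and (D4), only $O(T)$ dyadic ranges between $\ell/(4k)$ and $w$ contain the distance from $x$ to a node. In band 0 this count includes the $O(k)$ ranges above $R$.

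Earlier clusters beyond distance $w$ contribute $O\big(\sum_{w'\le w}(w'/w)^{\alpha-2}\big)=O(1)$. Hence (G2) and (G3) hold with $A=k^{O(1)}$, and so $\eta=k^{-O(1)}$.

*Step 5: condition (G1).* Apply Lemma A.3, noting that $\varepsilon^{-1}\le\sqrt k$. In band 0 we have $\ln g=k$, and we need only $O(\sqrt k\ln k)$. In the other bands we have $\ln g=k^2-O(1)$, and the target $\eta\,\mathrm e^{-\alpha k}$ needs only $O(k^{3/2})$.

Lemma A.4 with $z=1-\varepsilon$ completes the proof. □

### A.6 Sampling

Fix a phase. The *terminals* of a block are the ends of all its kept pieces. The weight of a piece is the rate $c_i$ of its link.

**LEMMA A.8.** *(a) The distances from a terminal to the other terminals of its block meet $O(T)$ dyadic intervals.*

*(b) A block has $\exp(O(T))$ terminals.*

*(c) For any disc of radius $\rho$, the kept pieces of length at least $\rho$ with an end in the disc belong to $O(1)$ blocks, and their lengths meet $O(T)$ dyadic intervals.*

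PROOF. (a) Let $x$ be a terminal of band $m$. Define $\rho_x$ by $D(x,\rho_x)=h_{m+1}+2$, or put $\rho_x=0$ if there is no solution. The distances above $\rho_x$ meet $O(T)$ intervals, by (4) and (D4). By (D2) and (6), another terminal within $\rho_x$ has radius above $\rho_x$. There are $O(1)$ of these, by (B1).

(b) Split a set of diameter $d$ into $O(1)$ parts of diameter at most $d/8$. Every point has another point at distance at least $d/2$, so it sees fewer dyadic intervals inside its own part. By (a), repeating this $O(T)$ times leaves single points.

(c) Let $x$ be an end in the disc, of band $m$. If its radius is at least $\rho$, then (B1) and (5) leave $O(1)$ choices for $x$ and $m$, and hence for the block.

Otherwise $D(x,\rho)\le h_{m+1}$ by (6), and $D(x,\rho)\ge h_m-2$ by (4) if $m\ge1$. By (D2), this leaves $O(1)$ choices for $m$. The blocks in question of one band are disjoint, have side at least $\rho$ and meet the disc, so there are $O(1)$ of them.

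In each block, fix one terminal in the disc. A piece of length $l\ge8\rho$ with an end in the disc has its other end at distance $\Theta(l)$ from this terminal. Now apply (a). □

**LEMMA A.9.** *There are $M_0=\Theta(k^{16})$ slots, each $(1-\varepsilon)^3$-feasible, with the following property. The traffic of all kept pieces of the phase can be routed using the average rates of these slots and a family of admissible segments of density $O(1/k)$.*

PROOF. Let $\tau=k^{-4}$. Sort the kept pieces into *bins*. A bin is specified by a block, a length range $(2^{j-1},2^j]$, and the two dyadic squares of side $c'2^j$ that contain the sender and the receiver. Here $c'$ is a small constant power of two. By Lemmas A.7 and A.1, a group of the schedule gives at most one piece to a bin. So each bin has weight at most 1.

List the senders of a bin in depth-first quadtree order, in which every dyadic square is an interval. Cut this list into $O(1/\tau)$ intervals, called *lots*, each of which is a single node or has weight at most $\tau$. Do the same for the receivers. A *class* consists of the pieces of a bin with given sender and receiver lots.

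For each block, draw $M_0$ independent groups from the schedule. For any union of classes in a bin, the rate supplied by one draw lies in $[0,1]$, and its mean is the weight of that union. By Lemma A.8(b), a block has $\exp(O(T+\tau^{-2}))$ such unions. By Hoeffding's inequality with $M_0=C\tau^{-4}$, some outcome has all sample averages within $\tau$ of their means.

Fix such an outcome separately in each block. Slot $t$ consists of the pieces given by draw $t$ of every block. It is $(1-\varepsilon)^3$-feasible by Lemma A.7.

Spread the traffic of each class over the sampled pieces of that class, as far as their rates allow. This needs *access segments* from the old sender to the new one, and from the new receiver to the old one. Traffic that does not fit stays on its own segment and is called *excess*. It weighs at most $\tau$ per bin. Access segments are shorter than the pieces of their bin, so all these segments are admissible.

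To bound their density, cover a disc of radius $\rho$ by $O(1)$ dyadic squares of diameter below $\rho$. An access segment of length at least $\rho$ with an end in such a square leaves the square. Its lot therefore straddles an endpoint of the square's interval. In each bin, $O(1)$ lots do so, and each has weight at most $\tau$.

Including the excess, each bin thus contributes $O(\tau)$. A bin contributes only if it has a piece of length at least $\rho$ with an end in the disc. By Lemma A.8(c), there are $O(T)$ such bins. The density is $O(T\tau)=O(1/k)$. □

### A.7 Proofs of the theorems

PROOF OF THEOREM 3.1. Take a schedule that supports $\nu$. Divide the traffic of every link equally among the $k^6$ phases, and concatenate the slots from Lemma A.9. This gives $M_1=k^6M_0=\Theta(k^{22})$ slots.

Suppose that we wish to move $M_1c_i$ units from $s_i$ to $r_i$ for every $i$. By Lemmas A.6 and A.9, the part that these slots do not carry is a family of admissible segments of density $O(M_1/k)$. By (B3), it fits into $O(M_1/k)$ repetitions of the backbone frame. These take

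$$O\big((\Lambda+1/\varepsilon)M_1/k\big)\le\varepsilon M_1$$

slots, by the choice of $k$.

At the nominal link rates, the whole frame therefore supports $\nu/(1+\varepsilon)$. Every slot is $(1-\varepsilon)^3$-feasible, so it meets its targets up to a factor $1-O(\varepsilon)$. By concavity of $\log(1+\gamma)$, the rates fall by at most the same factor. Replacing $\varepsilon$ by a small constant multiple of itself proves the theorem. □

PROOF OF THEOREM 5.1. Let $c$ be as in Lemma A.1, and let $\delta=c/8$. Call a set $Y$ of nodes *isolated* if all other nodes are farther than $2\operatorname{diam}(Y)/c$ from it. By Lemma A.1, at most one link per slot has exactly one end in $Y$.

A *blow-up* of a finite set $X$ arises from a similar copy of $X$, with minimum distance $d$, by replacing each point with a nonempty *part* within $\delta d$ of it. The parts of an isolated blow-up are isolated.

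Let $X_1$ consist of $M+1$ equally spaced points. Given $X_j$, let $\Delta_j$ be the ratio of its diameter to its minimum distance, and put $n_j=\lfloor(4\Delta_j)^\alpha\rfloor+1$. To obtain $X_{j+1}$, start from $X_1$ and repeat the following $n_j$ times: replace every point by a copy of $X_j$ that contains it and has diameter $\delta/4$ times the current minimum distance.

Suppose that $M$ slots connect a network. We claim that, in any isolated blow-up of $X_j$, the links joining different parts use at least $j$ slots.

For $j=1$, if no link joined two parts, each of the $M+1$ parts would need its own link leaving the blow-up. This is impossible.

An isolated blow-up of $X_{j+1}$ is also one of $X_1$, so some link $i$ joins two of its $M+1$ top parts. The sender $s_i$ lies in $n_j$ nested isolated blow-ups of $X_j$. Suppose that each of them has a link joining two of its parts in a given slot of $i$. These $n_j$ links are distinct. Each needs power at least $(2\Delta_j)^{-\alpha}P_i$ to overcome $s_i$, and each has its sender within $2l_i$ of $r_i$. The SINR of $i$ is then at most $(4\Delta_j)^\alpha/n_j<1$, a contradiction. So one of these blow-ups uses $j$ slots other than that slot of $i$, which proves the claim.

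Thus $M$ slots cannot connect $X_{M+1}$. We have $\Delta_1=M$ and $\Delta_{j+1}\le2M(4\Delta_j/\delta)^{n_j}$. Hence $N\le\Delta_{M+1}+1$ satisfies $\log^*N=O(M)$. Finally, scale $X_{M+1}$ so that all pairs are within range. □
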